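# Branchwidth and quadratic programming on graphs without long odd cycles

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that quadratic binary programming with nonnegative edge weights, on graphs with no odd cycle longer than $2K+1$, can be solved in time $3^K n^{O(1)}$ when all weights are polynomially bounded integers. For arbitrary integer weights the exponential factor is $(4+\varepsilon)^K$. The algorithms rest on two structural bounds. A graph with no cycle longer than $c\ge3$ has branchwidth at most $\lceil 2c/3\rceil$, and a 2-connected non-bipartite graph with no odd cycle longer than $\ell$ has branchwidth at most $2\ell/3+O(\ell^{3/4})$. The constant $2/3$ is best possible in both.

## 1 Introduction

Let $\mathcal G(K)$ be the class of graphs whose odd cycles have length at most $2K+1$. Hsu, Ikura and Nemhauser [15] solved weighted MAXIMUM-INDEPENDENT-SET on this class in time $n^{O(K)}$, and Grötschel and Nemhauser [13] did the same for weighted MAXIMUM-CUT. Kamiński [16] extended both results to quadratic binary programming on graphs (QBPG), which also covers DIRECTED-MAXIMUM-CUT. The degree of his polynomial again grows with $K$.

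Panolan and Rai [18] observed that the first two problems admit algorithms with running time $2^{O(K)}n^{O(1)}$. A bound of this kind for QBPG follows from known results. A non-bipartite block of a graph in $\mathcal G(K)$ has no cycle longer than $4K$ (see [21]). Its treewidth is therefore less than $4K$, by a theorem of Birmelé [4] that was later strengthened to treedepth in [7]. Dynamic programming then takes time $16^K$ times a polynomial, and we know of no smaller base in the literature. More recent work [8, 11, 12] makes MAXIMUM-INDEPENDENT-SET tractable on much larger classes. Our concern is the dependence on $K$.

We lower the base from $16$ to $2^{2\omega/3}+\varepsilon$ for polynomially bounded integer weights, where $\omega$ is the exponent of matrix multiplication and $\varepsilon>0$ is arbitrary (Theorem 12). Since $\omega<2.372$ [1], the base can be taken below $3$. The bound $\omega\le 9/4$ from the preprint [17] gives $2.83$. For arbitrary integer weights we obtain the base $4+\varepsilon$. Every graph on $n$ vertices belongs to $\mathcal G(\lfloor n/2\rfloor)$, and for this $K$ the first result recovers the exponent in Williams' $2^{\omega n/3}$ algorithm for MAXIMUM-CUT [22]. Thus the number of vertices in his exponent can be replaced by the length of a longest odd cycle. The results also hold for edge weights of both signs, if the parity of a cycle is defined as in Section 2.

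The main work is structural. We prove that a graph with no cycle longer than $c\geq3$ has branchwidth at most $\lceil 2c/3\rceil$ (Theorem 7). We then prove that a 2-connected non-bipartite graph with no odd cycle longer than $\ell$ has branchwidth at most $2\ell/3+O(\ell^{3/4})$ (Theorem 10). In both cases a decomposition can be found in polynomial time. The complete graph on $c$ vertices has branchwidth $\lceil 2c/3\rceil$ [20], so the first bound is sharp and the second is asymptotically sharp. To our knowledge both are new.

Several tools are borrowed. Path rotations are due to Pósa [19], and the way we obtain a cycle from them appears in [6]. The uncrossing in Section 5 is that of Robertson and Seymour [20]. Matrix multiplication on branch decompositions was introduced by Dorn [10].

## 2 QBPG

Let $G=(V,E)$ be a simple graph on $n$ vertices, with integer weights $a_v$ on the vertices and $w_{uv}$ on the edges. The QBPG problem is

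$$
\max\ \sum_{v\in V}a_vx_v-\sum_{uv\in E}w_{uv}x_ux_v\qquad\text{s.t. } x\in\{0,1\}^V. \tag{1}
$$

We put $W=2+\sum_v|a_v|+\sum_{uv}|w_{uv}|$.

In [16] the edge weights are nonnegative. This case contains MAXIMUM-CUT, where an edge contributes a nonnegative multiple of $x_u+x_v-2x_ux_v$. It contains DIRECTED-MAXIMUM-CUT, where an arc contributes a nonnegative multiple of $x_u-x_ux_v$. It also contains MAXIMUM-INDEPENDENT-SET, by taking $w_{uv}=1+\max_z|a_z|$.

We allow both signs. A *signed graph* is a graph in which every edge is declared *odd* or *even*. In (1), an edge is odd if $w_{uv}\ge0$ and even otherwise. A path or cycle is *odd* if it has an odd number of odd edges, while its *length* counts all its edges. A signed graph is *balanced* if it has no odd cycle, and it belongs to $\mathcal G(K)$ if it has no odd cycle longer than $2K+1$. For nonnegative edge weights, $\mathcal G(K)$ is the usual class and balanced means bipartite.

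For a vertex set $A$, let $N_G(A)$ be the set of vertices outside $A$ with a neighbour in $A$, and let $N_G[A]=A\cup N_G(A)$. We write $E(A)$ for the set of edges of $G$ with *at least one* end in $A$. Components are identified with their vertex sets. Other terminology follows [9].

**Lemma 1.** *In a 2-connected unbalanced signed graph, any two distinct vertices are joined by an odd path and by an even path.*

**Proof.** By Menger's theorem, two disjoint paths, possibly trivial, lead from the two vertices to an odd cycle. Their ends divide the cycle into two arcs of different parity. ∎

## 3 Balanced graphs

Instances without odd cycles reduce to network flows. This is classical (see [14]), and we recall the argument.

**Lemma 2.** *QBPG can be solved in polynomial time on balanced graphs.*

**Proof.** In a balanced graph there is a vertex set $A$ such that the odd edges are exactly those with one end in $A$. Substitute $1-x_v$ for $x_v$ whenever $v\in A$. Every product $x_ux_v$ now has a nonnegative coefficient. Since $2x_ux_v=x_u+x_v-|x_u-x_v|$, it remains to minimize a linear function plus a nonnegative combination of the terms $|x_u-x_v|$. This is a minimum $s$–$t$ cut problem. ∎

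## 4 Composing blocks

The next reduction is the one used in [16]. We repeat it to keep track of the weights.

**Lemma 3.** *An instance of QBPG can be solved in polynomial time plus the time needed for at most $2n$ instances on blocks of $G$. These instances keep the original edge weights, and their parameter $W$ is at most doubled.*

**Proof.** Components can be treated separately. Let $B$ be a block containing exactly one cutvertex $v$. For $b\in\{0,1\}$, let $t_b$ be the optimum on $B$ subject to $x_v=b$. The constraint can be enforced by adding $W$ or $-W$ to $a_v$.

Delete $B-v$ and replace $a_v$ by $t_1-t_0$. For either value of $x_v$, this lowers the optimum by exactly $t_0$. Hence an optimal solution of the new instance extends to one of the old instance by the appropriate solution on $B$. Since $|t_1-t_0|\le |a_v|+\sum_{u\in B,\,uv\in E}|w_{uv}|$, the parameter $W$ does not increase. Repeat until one block remains. ∎

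## 5 Branch decompositions

In this section we describe how to build a branch decomposition from edge sets that may overlap.

The *boundary* $\partial F$ of $F\subseteq E$ is the set of vertices incident with edges of both $F$ and $E\setminus F$. The *order* of $F$ is $\kappa(F)=|\partial F|$. The function $\kappa$ is symmetric and submodular, and $\partial E(A)\subseteq N_G(A)$.

A *branch decomposition* is a tree of maximum degree at most three whose leaves correspond bijectively to $E$. Each edge of the tree splits $E$ into two complementary sets, and the *width* is the largest order of such a set. The *branchwidth* of $G$ is the least width of a branch decomposition.

Fix an integer $\theta\ge2$. A *$\theta$-tree* is a rooted tree with the following properties: every node has at most two children, every node is labelled by an edge set of order at most $\theta$, and the label of an inner node is contained in the union of the labels of its children.

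A set $F$ is *derived* from a family $\mathcal F$ of edge sets if there is a $\theta$-tree whose root label contains $F$, and in which every leaf label either has at most one edge or lies in a member of $\mathcal F$. To *derive* $F$ means to construct such a tree. Subsets of derived sets are derived. We use three further rules.

- **(D1)** A set of order at most $\theta$ that lies in a member of $\mathcal F$ is derived.
- **(D2)** A set of order at most $\theta$ that lies in the union of two derived sets is derived.
- **(D3)** Let $B,J_1,\dots,J_t$ be vertex sets with $|B|\le\theta$. Suppose that $N_G(J_i)\subseteq B$ and that $E(J_i)$ is derived for every $i$. Then the union of the sets $E(J_i)$ and the edge set of $G[B]$ is derived.

The first two rules are immediate. For (D3), add the sets $E(J_i)$ and the edges of $G[B]$ one at a time. Every partial union has its boundary in $B$, so (D2) applies.

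A *task* is an object equipped with an edge set and a *level* in $\{0,\dots,h\}$.

**Lemma 4.** *Let $h$ be polynomial in $n$. Suppose we have a task with edge set $E\neq\emptyset$, and a procedure that, in time polynomial in $n$, derives the edge set of any task from the edge sets of tasks of higher level. Then a branch decomposition of width at most $\theta$ can be found in polynomial time.*

**Proof.** Call a $\theta$-tree *exact* if the label of each inner node is the disjoint union of the labels of its children.

*Claim.* A $\theta$-tree with root label $E$ can be made exact in polynomial time, so that the root label is kept and leaf labels only shrink.

*Proof of Claim.* Suppose a node labelled $F$ has a child labelled $F_1\not\subseteq F$. If $\kappa(F_1\cap F)\le\kappa(F_1)$, replace $F_1$ by $F_1\cap F$. Otherwise submodularity gives $\kappa(F\cup F_1)<\kappa(F)$, and we replace $F$ by $F\cup F_1$.

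Suppose two siblings have intersecting labels $F_1,F_2$. Symmetry and submodularity give
$$\kappa(F_1\setminus F_2)+\kappa(F_2\setminus F_1)\le\kappa(F_1)+\kappa(F_2).$$
So we can remove $F_1\cap F_2$ from one of the two labels without increasing its order.

Each operation produces a $\theta$-tree with root label $E$ and enlarges no leaf label. It either decreases the sum of the orders, or keeps that sum and decreases the sum of the sizes of the labels. After polynomially many operations none applies, and the tree is exact. This proves the claim.

In an exact tree we delete nodes with empty labels and suppress nodes with one child. Fewer than $2|E|$ nodes remain.

Start with one node labelled $E$ and work in rounds. Every leaf label with at least two edges lies in the edge set of a known task. In each round, run the procedure on the task of every such leaf and attach the resulting tree below that leaf. Then make the whole tree exact and prune it as above. After round $j$, all remaining tasks have level at least $j$. After $h+1$ rounds every leaf label is therefore a single edge, and the tree is the required decomposition. ∎

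## 6 Rotating paths

In this section we bound branchwidth in terms of the length of a longest cycle. For later use we work in a connected induced subgraph $H$ of $G$, and we put $\Gamma=N_G(V(H))$. Paths and the neighbourhoods $N(A)$, $N[A]$ are taken in $H$. The sets $E(A)$ and their orders are still taken in $G$, so $\kappa(E(A))\le|N(A)|+|\Gamma|$.

Let $Q=v_1\dots v_p$ be a path. We call $v_p$ its *end*. Each neighbour $x$ of $v_p$ defines a *move*:

- if $x\notin V(Q)$, the *extension* $v_1\dots v_px$;
- if $x=v_i$, the *rotation* $v_1\dots v_iv_pv_{p-1}\dots v_{i+1}$, with *pivot* $x$.

A *rotation tree* $T$ is a rooted tree whose nodes are paths, not necessarily distinct, such that every child arises from its parent by one move. Let $A(T)$ be the set of ends of its nodes. The tree is *closed* if every move from every node gives a path with its end in $A(T)$. Any rotation tree can be closed by adding at most $n$ nodes, each with a new end.

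**Lemma 5** (cf. [6, 19])**.** *Let $T$ be a closed rotation tree with root $P$, and let $A=A(T)$.*

*(a) Every vertex of $N(A)$ lies on $P$ and is consecutive on $P$ with a vertex of $A$.*

*(b) The set $V(P)\cap N[A]$ has at most two vertices, or lies on a cycle of $H$ that can be found in polynomial time.*

**Proof.** (a) Let $x\in N(A)$ be adjacent to the end of a node $Q$. Consider the moves leading from $P$ to $Q$, followed by the move defined by $x$. All ends in this sequence belong to $A$. So $x$ is never added by an extension. Hence $x\in V(P)$, and the last move has pivot $x$.

A move changes the path edges at a vertex only if that vertex is the old end, the new end or the pivot. Until its first use as a pivot, $x$ therefore has the same path neighbours as on $P$. That rotation makes one of them the end.

(b) We may assume that $P$ has at least two vertices, so its first vertex is not in $A$. Let $f$ be the first vertex of $P$ in $N[A]$. Then $f\notin A$, since otherwise its predecessor would be in $N[A]$. All pivots lie in $N[A]$, so every node agrees with $P$ up to $f$. Take a node $Q$ whose end is adjacent to $f$. The part of $Q$ from $f$ onwards contains $V(P)\cap N[A]$, and it is a single edge or closes to a cycle. ∎

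If $P$ is a single vertex, then (a) gives $N(A)=\emptyset$, so $A=V(H)$.

We *refine* a closed tree $T$ with root $P$ as follows. Call a node *basic* if its vertex set is $V(P)$. The basic nodes form a subtree containing the root.

1. While some rotation of a basic node has an end that no basic node has, add that rotation as a child.
2. Add every extension of every basic node as a child.
3. Let $T_1,\dots,T_s$ be the subtrees left by deleting the basic nodes. Close each of them separately.

The resulting tree $T^+$ is closed. Put
$$A^+=A(T^+),\qquad A_j=A(T_j),\qquad U=A_1\cup\dots\cup A_s,\qquad S=V(P)\cap N[A^+].$$
Then $A(T)\subseteq A^+$. The root of $T_j$ is an extension of a basic node $Q_j$, and $T_j$ has at most $n$ more nodes than $T$. Lemma 5(a), applied to $T_j$ and to $T^+$, gives
$$N(A_j)\subseteq S\quad\text{for all } j,\qquad N[A^+]=U\cup S. \tag{2}$$

**Lemma 6.** *If $|S|\le c$ and $\theta\ge|\Gamma|+\lceil 2c/3\rceil$, then $E(A^+)$ can be derived from $E(A_1),\dots,E(A_s)$ in polynomial time.*

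**Proof.** For $D\subseteq A^+$ define
$$g(D)=|N(D)|-2|D\cap S|.$$
If $N(D)\subseteq S$ and $g(D)\le1$, then $|N(D)|\le 2(c-|N(D)|)+1$, so $|N(D)|\le\lceil 2c/3\rceil$. Thus
$$N(D)\subseteq S\ \text{ and }\ g(D)\le 1\quad\Longrightarrow\quad \kappa(E(D))\le\theta. \tag{3}$$
Lemma 5(a) gives $g(A^+)\le0$. In particular, $E(A^+)$ has order at most $\theta$.

Next we show that, for every $D\subseteq A^+$ and every $j$,
$$g(D\cup A_j)\le g(D)+1-|N(D)\cap A_j|. \tag{4}$$
We have $N(D\cup A_j)=(N(D)\setminus A_j)\cup(N(A_j)\setminus N[D])$. Let $x\in N(A_j)\setminus N[D]$ be different from the end of $Q_j$. By Lemma 5(a), $x$ is consecutive on $Q_j$ with a vertex of $A_j$. That vertex lies in $S$, and it is not in $D$ because $x\notin N[D]$. It serves at most two vertices $x$. Hence $|N(A_j)\setminus N[D]|\le2|(A_j\setminus D)\cap S|+1$, which proves (4).

Call the components of $H[U]$ *pieces*.

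*Claim 1.* Let $J$ be a piece. For every union $D$ of pieces, there is a union $M$ of pieces with $D\cup J\subseteq M$ and $g(M)\le g(D)+1$. Moreover, $E(J)$ is derived.

*Proof of Claim.* Start with $M=D\cup A_j$, where $A_j$ meets $J$. While some $A_i$ meets $N(M)$, add $A_i$ to $M$. By (4), we have $g(M)\le g(D)+1$ throughout. The final set has no neighbour in $U$, so it is a union of pieces and contains $J$.

Now take $D=\emptyset$. By (2)–(4), every $E(A_i)$ and every intermediate $E(M)$ has order at most $\theta$. Rules (D1) and (D2) derive the final $E(M)$, which contains $E(J)$.

*Claim 2.* We can find $X\subseteq N(U)$ with $|X|\le2|U\cap S|$ such that $|N(J)\setminus X|\le1$ for every piece $J$.

*Proof of Claim.* Assign as many vertices of $N(U)$ as possible to adjacent pieces, so that each piece $J$ receives at most $2|J\cap S|$ vertices. This is a bipartite matching problem. Let $X$ be the set of assigned vertices.

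Suppose a piece $J$ has two unassigned neighbours $x,x'$. Define the *reached* pieces recursively: a piece is reached if it is adjacent to $x$, to $x'$, or to a vertex assigned to a reached piece. Every reached piece is filled to capacity, since otherwise an augmenting path would assign $x$ or $x'$.

Let $D$ be the union of the pieces that are not reached, and take $M$ from Claim 1. Both are unions of pieces, so $N(D)\subseteq N(M)$. The set $N(M)\setminus N(D)$ contains $x$, $x'$ and the $2|(M\setminus D)\cap S|$ vertices assigned to pieces in $M\setminus D$. Thus $g(M)\ge g(D)+2$, a contradiction. This proves the claim.

Put $B=S\setminus U$. By (2), $X\subseteq N(U)\subseteq B$. Partition $B\setminus X$ into sets $B_1,B_2,B_3$ whose sizes differ by at most one, filling $B_3$ with vertices of $A^+$ as long as any are available. Then $B_3\subseteq A^+$ or $(B_1\cup B_2)\cap A^+=\emptyset$. Since $2|B|+|X|\le2|S|$, we have
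$$|B\setminus B_i|\le|B|-\left\lfloor\frac{|B|-|X|}3\right\rfloor=\left\lceil\frac{2|B|+|X|}3\right\rceil\le\left\lceil\frac{2c}3\right\rceil.$$
So the set $V_i=\Gamma\cup(B\setminus B_i)$ has at most $\theta$ vertices. Let $F_i$ consist of the edges of $G[V_i]$ and of the sets $E(J)$ for all pieces $J$ with no neighbour in $B_i$. By Claim 1 and (D3), each $F_i$ is derived.

By Claim 2, every $E(J)$ lies in $F_1$ or in $F_2$. Every other edge of $E(A^+)$ has both ends in $\Gamma\cup B$. Such an edge lies in $F_1\cup F_2$ unless it joins $B_1$ to $B_2$, and in that case it lies in $F_3$.

If $(B_1\cup B_2)\cap A^+=\emptyset$, then $E(A^+)\subseteq F_1\cup F_2$, and (D2) applies. Otherwise $B_3\subseteq A^+$. Then $F_1\cup F_2$ contains every edge incident with $U\cup B_3$, so its boundary lies in $V_3$. Rule (D2) first derives $F_1\cup F_2$ and then $E(A^+)\subseteq(F_1\cup F_2)\cup F_3$.

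Each piece has a derivation with $O(n)$ nodes, which is used at most three times. The whole construction therefore takes polynomial time. ∎

**Theorem 7.** *A graph with no cycle longer than $c\ge3$ has branchwidth at most $\lceil 2c/3\rceil$. A decomposition of at most this width can be found in polynomial time.*

**Proof.** We may assume that $G$ is connected and has an edge. Take $H=G$ and $\theta=\lceil 2c/3\rceil$. A task of level $p$ is a closed rotation tree $T$ with at most $pn$ nodes whose root has $p$ vertices. Its edge set is $E(A(T))$. Closing a one-vertex path gives a task with edge set $E$.

Given a task, refine it. Lemma 5(b) gives $|S|\le c$. Lemma 6 then derives its edge set from those of $T_1,\dots,T_s$, which are tasks of level $p+1$. Now apply Lemma 4. ∎

## 7 Decomposing blocks

The cycle supplied by Lemma 5 may be even. In this section we show that a long even cycle yields either an odd cycle of almost the same length or a small separator.

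We use a theorem of Bondy and Locke [5]: a 3-connected graph containing a path of length $p$ contains a cycle of length at least $2p/5$.

**Lemma 8.** *In a 3-connected unbalanced signed graph with no odd cycle longer than $\ell$, every path has at most $5\ell$ vertices.*

**Proof.** Let $C$ be an even cycle. There is a map $\chi:V(C)\to\mathbb Z_2$ such that both arcs of $C$ between any two vertices $u,v$ have parity $\chi(u)+\chi(v)$. Fix distinct $u,v\in V(C)$. By Lemma 1, some $u$–$v$ path has the other parity. Cut it at the vertices of $C$. One of the resulting segments differs in parity from the arcs between its ends. Together with the longer arc, it forms an odd cycle longer than $|C|/2$.

All cycles are therefore shorter than $2\ell$. By the theorem of Bondy and Locke, all paths have length less than $5\ell$. ∎

A *geodesic* is a shortest path between its first and last vertices.

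**Lemma 9.** *Let $G'$ be a graph with no path on more than $L$ vertices, let $d=\lceil L^{3/4}\rceil$, and let $Q$ be a geodesic in $G'$. In polynomial time we can find a set $X$ of at most $d$ vertices such that each component of $G'-X$ contains at most $2d$ vertices of $Q$.*

**Proof.** Divide $Q$ into consecutive intervals $I_1,\dots,I_q$ of $d$ vertices each, except that the last may be shorter. Put $m=\lfloor L/d\rfloor$. For $1<j<q$, let $Q^-$ and $Q^+$ be the parts of $Q$ before and after $I_j$. Every $Q^-$–$Q^+$ path has at least $d$ inner vertices.

Suppose there are $m^2+1$ disjoint such paths, each meeting $Q^-\cup Q^+$ only in its first and last vertices. Order them along $Q^-$. By the Erdős–Szekeres theorem, some $m+1$ of them reach $Q^+$ in monotone order. Join consecutive ones alternately along $Q^+$ and $Q^-$. This gives a path with at least $(m+1)d>L$ vertices, a contradiction.

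By Menger's theorem, a set of at most $m^2$ vertices separates $Q^-$ from $Q^+$. Let $X$ be the union of these sets over all $j$. Then $|X|\le (L/d)^3\le d$, and no component of $G'-X$ meets two nonconsecutive intervals. ∎

**Theorem 10.** *Let $G$ be a 2-connected unbalanced signed graph with no odd cycle longer than $\ell$, and let $d=\lceil(5\ell)^{3/4}\rceil$. Then $G$ has a branch decomposition of width at most*
$$\theta=\lceil 2\ell/3\rceil+8d.$$
*It can be found in polynomial time, with a polynomial that does not depend on $\ell$.*

**Proof.** We first reduce to 3-connected graphs. The case of a triangle is trivial. Suppose that $V=V_1\cup V_2$, where $V_1\cap V_2=\{u,v\}$, both sets have at least three vertices, and no edge joins $V_1\setminus V_2$ to $V_2\setminus V_1$. Let $G_i^-$ be $G[V_i]$ without the edge $uv$, and let $G_i=G_i^-+uv$. The graph $G_i$ is 2-connected.

We give its edge $uv$ the parity of a $u$–$v$ path of $G$ with no inner vertex in $V_i$. If $G_i^-$ is unbalanced, we use any such path. Otherwise all $u$–$v$ paths in $G_i^-$ have the same parity. We then use a path of the other parity, which exists by Lemma 1 and cannot have an inner vertex in $V_i$. In both cases $G_i$ is unbalanced. Replacing $uv$ by the chosen path shows that $G_i$ has no odd cycle longer than $\ell$.

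Decompose $G_1$ and $G_2$ recursively and identify the two leaves corresponding to $uv$. If $uv\in E$, attach a new leaf for it at the identified node. This gives a decomposition of $G$ of width at most $\theta$. The recursion ends with at most $n-2$ graphs. We may thus assume that $G$ is 3-connected, so that Lemma 8 applies.

We build sets $\emptyset=Z_0\subset Z_1\subset\dots\subset Z_r=V$. Let $Z_1$ be the vertex set of a shortest odd cycle. An arc containing at most half of its edges is a geodesic. Indeed, a shorter path would form a shorter odd closed walk with one of the two arcs, and that walk would contain an odd cycle. Hence two geodesics cover $Z_1$.

For $i\ge2$, take a shortest path that joins two distinct vertices of $Z_{i-1}$, has an inner vertex, and has all inner vertices outside $Z_{i-1}$. Add its inner vertices to obtain $Z_i$. They form a geodesic of $G-Z_{i-1}$.

For every $i\geq1$, the graph $G[Z_i]$ is 2-connected and unbalanced. By Lemmas 8 and 9, we can find a set $X_i$ with $|X_i|\le2d$ such that
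$$\text{each component of } G-Z_{i-1}-X_i \text{ contains at most } 4d \text{ vertices of } Z_i. \tag{5}$$

We use two kinds of tasks.

- A *region task* is a pair $(i,R)$, where $0\le i\le r$, $R\subseteq V\setminus Z_i$ and $|N_G(R)|\le d$. Its edge set is $E(R)$ and its level is $i(n+1)$.
- A *path task* is a triple $(i,H,T)$, where $i\ge1$ and $H$ is a connected induced subgraph of $G-Z_i$ with $|N_G(V(H))|\le7d$. Here $T$ is a closed rotation tree in $H$ whose root has $p$ vertices, and $T$ has at most $pn$ nodes. The edge set is $E(A(T))$ and the level is $(i-1)(n+1)+p$.

The region task $(0,V)$ has edge set $E$. By Lemma 4, it suffices to prove the following claim.

*Claim.* The edge set of every task can be derived in polynomial time from the edge sets of tasks of higher level.

*Proof of Claim.* Consider a region task $(i,R)$. We may assume $R\ne\emptyset$, so $i<r$. Put $B=N_G(R)\cup X_{i+1}$, and let $J$ be a component of $G[R\setminus X_{i+1}]$. By (5), the set $B_J=B\cup(J\cap Z_{i+1})$ has at most $7d$ vertices.

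Every component $H$ of $G[J\setminus Z_{i+1}]$ has all its neighbours in $B_J$. Closing a one-vertex path in $H$ gives a path task $(i+1,H,T)$ of level $i(n+1)+1$ with edge set $E(V(H))$. Rules (D1) and (D3), with the set $B_J$, derive $E(J)$. A second application of (D3), with the set $B$ and all the components $J$, derives $E(R)$.

Now consider a path task $(i,H,T)$. Refine $T$ and use the notation of Section 6. Each $(i,H,T_j)$ is a task of higher level, and it is enough to derive $E(A^+)$. If $|S|\le\ell+d$, then Lemma 6 does so, because
$$|\Gamma|+\lceil 2(\ell+d)/3\rceil\le\theta.$$

Suppose $|S|>\ell+d$. By Lemma 5(b), $S$ lies on a cycle $C$ of $H$. By Lemma 8, $|C|\le5\ell\le d^2$.

Assume there are $d$ disjoint $Z_i$–$C$ paths in $G$. Two of them reach $C$ at the two ends of an arc of length at most $|C|/d\le d$. The other arc is longer than $\ell$. By Lemma 1, this arc and the two paths can be completed to an odd cycle by a path in $G[Z_i]$. This is a contradiction.

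Hence we can find a set $X'$ of fewer than $d$ vertices that separates $Z_i$ from $C$. Let $R$ be the union of the components of $G-X'$ that meet $C$. Then $(i,R)$ is a region task, and its level exceeds that of $(i,H,T)$.

Let $J$ be a component of $H-X'$ that meets $N[A^+]$. Its neighbours in $G$ lie in $\Gamma\cup X'$, a set of at most $8d\le\theta$ vertices. If $J$ meets $C$, then $J\subseteq R$. Otherwise $J$ avoids $S$. By (2), it then meets some $A_j$ and avoids $N(A_j)$, so $J\subseteq A_j$. In both cases (D1) derives $E(J)$.

Every edge of $E(A^+)$ has an end in such a component $J$ or has both ends in $\Gamma\cup X'$. Rule (D3) therefore derives $E(A^+)$. This proves the claim and the theorem. ∎

The value of $\ell$ need not be known in advance. We can run the algorithm for $\ell=3,4,\dots$, stop each run at the polynomial time bound, and check the width of its output.

## 8 Solving QBPG on blocks

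It remains to run dynamic programming on the decomposition. The *$(\max,+)$ product* of matrices $M$ and $M'$ has entries $\max_k(M_{ik}+M'_{kj})$. The next lemma is the method of [10, 22], written out for (1).

**Lemma 11.** *Let $\gamma\ge2$ and $\tau\geq1$. Suppose that, for all $m\le2^n$, the $(\max,+)$ product of two $m\times m$ matrices with integer entries in $[-W,W]$ can be computed in time $m^\gamma\tau$. Then QBPG on a 2-connected graph, given with a branch decomposition of width at most $\theta$, can be solved in time $2^{\gamma\theta/2}\,\tau\,(n\log W)^{O(1)}$.*

**Proof.** Charge each quadratic term of (1) to its edge, and each linear term to one incident edge. View the decomposition as a rooted binary tree, and label each node by the set $F$ of edges below it. For $z\in\{0,1\}^{\partial F}$, let $t_F(z)$ be the maximum of the sum of the terms charged to $F$, over all extensions of $z$. These values lie in $[-W,W]$. They are easy to compute at the leaves, and the value at the root is the optimum.

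Let $F$ have children $F_1,F_2$. A vertex in one of $\partial F,\partial F_1,\partial F_2$ lies in at least two of them. Let $I$ be their common intersection, and put
$$I_1=\partial F\setminus\partial F_2,\qquad I_2=\partial F\setminus\partial F_1,\qquad I_3=\partial F_1\setminus\partial F.$$
Writing $z,z_1,z_2,z_3$ for assignments to $I,I_1,I_2,I_3$, we have
$$t_F(z,z_1,z_2)=\max_{z_3}\bigl(t_{F_1}(z,z_1,z_3)+t_{F_2}(z,z_3,z_2)\bigr).$$
For fixed $z$ this is a $(\max,+)$ product.

Let $b=\min_j|I_j|$. The set $I$ together with any two of the sets $I_j$ has at most $\theta$ vertices, so $b\le\theta/2$. Cut the matrices into square blocks of side $2^b$. The number of block products, over all $z$, is
$$2^{|I|+|I_1|+|I_2|+|I_3|-3b}\le2^{\theta-2b}.$$
They take total time at most $2^{\theta+(\gamma-2)b}\tau\le2^{\gamma\theta/2}\tau$, and combining them takes $O(2^\theta)$ comparisons. An optimal solution is recovered from the root downwards by trying all $z_3$ at each node. ∎

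**Theorem 12.** *Fix $\varepsilon>0$. For every $K\geq0$, QBPG with integer weights on signed graphs from $\mathcal G(K)$ can be solved*

*(a) in time $(2^{2\omega/3}+\varepsilon)^K\,(nW)^{O(1)}$, and in particular in time $3^K(nW)^{O(1)}$;*

*(b) in time $(4+\varepsilon)^K\,(n\log W)^{O(1)}$.*

*The polynomial factors do not depend on $K$.*

**Proof.** By Lemma 3 it suffices to treat blocks, and Lemma 2 handles the balanced ones. For an unbalanced block, Theorem 10 with $\ell=2K+1$ gives a decomposition of width $4K/3+O(K^{3/4})$. Lemma 11 then solves the instance in time
$$2^{2\gamma K/3+O(K^{3/4})}\,\tau\,(n\log W)^{O(1)}.$$

For (b), compute the products directly, with $\gamma=3$ and $\tau=(n\log W)^{O(1)}$.

For (a), use the standard encoding (see [3]). Replace each entry $e$ by $(m+1)^{e+W}$ and multiply the matrices over the integers. The position of the leading digit in base $m+1$ determines each entry of the $(\max,+)$ product. This allows any fixed $\gamma>\omega$, with $\tau=(nW)^{O(1)}$. Finally, $\omega<2.372$ gives $2^{2\omega/3}<2.993$. ∎

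A truly subcubic $(\max,+)$ product, such as the one in the recent preprint [2], can be used in Lemma 11 in the same way. For the weights to which it applies, it brings the base in (b) below $4$.
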